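\documentclass{article}

\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem*{thmA}{Theorem A}
\newtheorem*{thmB}{Theorem B}
\newtheorem*{thmC}{Theorem C}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\arc}[1]{\xrightarrow{\;#1\;}}

\begin{document}

\title{On the reversal bias of regular pairwise\\ social choice correspondences:\\ a Minimax--Maximax dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider social choice correspondences defined for all finite numbers of voters and alternatives. We call them regular if they depend only on majority margins and are neutral, homogeneous, continuous, monotonic and responsive. We prove that exactly two regular correspondences satisfy positive involvement and are unaffected by the introduction of an exactly tied clone: Minimax, which minimizes the greatest pairwise defeat, and Maximax, which maximizes the greatest pairwise victory. Here monotonicity and positive involvement are required under every fixed tie-breaking order. The Condorcet principle is not assumed. Within that class, Minimax is therefore characterized by unanimity, and also by the fact that it suffers the reversal bias. For regular and unanimous correspondences, any two among positive involvement, independence of tied clones and immunity to the reversal bias are compatible, while the three together are not.
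\end{abstract}

\vspace{4mm}

\noindent \textbf{Keywords:} reversal bias; Minimax; positive involvement; clones; margin graphs.

\vspace{2mm}

\noindent \textbf{JEL classification:} D71.

\noindent \textbf{MSC classification:} 91B14, 05C20.

\section{Introduction}

The members of a committee rank a finite set of alternatives, and a social choice correspondence ({\sc scc}) turns their rankings into a nonempty set of winners. Suppose that a single alternative wins, and that it is again the single winner when every ranking is read upside down. Building on Saari (1994) and Saari and Barney (2003), Bubboloni and Gori (2016) call that phenomenon the reversal bias. They study it for the Minimax {\sc scc}, which chooses the alternatives whose worst pairwise defeat is mildest.

For an example, let one alternative tie with each of three others, and let those three form a majority cycle. The first alternative is the only undefeated one both before and after the reversal, so Minimax chooses it twice. Bubboloni and Gori prove that, with $h\ge2$ individuals and $n\ge2$ alternatives, Minimax suffers the bias exactly when
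\begin{equation}\label{BG}
h\ge 4,\qquad n\ge4,\qquad (h,n)\notin\{(4,4),(5,4),(7,4),(5,5)\}.
\end{equation}
They also show that the Borda count is free from it in a strong sense.

We ask whether the bias is an accident of the Minimax formula or the price of its merits. Two merits are relevant here. The first is \emph{positive involvement}: an individual never makes her favourite alternative lose by taking part in the vote. The second is \emph{twin independence}. Two alternatives are twins if they are adjacent in every ranking and tie in their pairwise contest, and twin independence says that giving an alternative a twin does not affect the fate of the original alternatives. It is a very special case of the independence of clones of Tideman (1987), which Minimax does not satisfy in full.

We let the numbers of individuals and alternatives vary, and we work with \emph{regular} {\sc scc}s. These are the ones that depend only on majority margins and are neutral, homogeneous, continuous, monotonic and responsive. Throughout, monotonicity and positive involvement are required to hold whichever fixed order is used to break ties (Section \ref{defs}). Minimax and Borda are regular. So is the Maximax {\sc scc}, which chooses the alternatives scoring the largest pairwise victory. Our main result\footnote{Theorem A is Theorem \ref{main}.} is a complete classification.

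\begin{thmA}
A regular {\sc scc} satisfies positive involvement and twin independence if and only if it is the Minimax {\sc scc} or the Maximax {\sc scc}.
\end{thmA}

The hypotheses do not say that the {\sc scc} maximizes a score or that it selects Condorcet winners. Since Maximax can select an alternative which everybody ranks second, the mildest efficiency requirement rules it out. Call a {\sc scc} unanimous if an alternative ranked first by everybody is the only winner. We obtain the following characterizations\footnote{Theorems B and C are Corollaries \ref{corB} and \ref{corC}.} of Minimax, valid for all numbers of alternatives at once.

\begin{thmB}
For a regular {\sc scc} satisfying positive involvement and twin independence, the following are equivalent: it is unanimous; it satisfies the Condorcet principle; it suffers the reversal bias; it is the Minimax {\sc scc}.
\end{thmB}

Thus condition \eqref{BG}, sporadic exceptions included, is a consequence of the axioms together with unanimity. To remove the bias while keeping regularity and unanimity, one of the two merits must be given up, and either one will do.

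\begin{thmC}
No regular and unanimous {\sc scc} satisfies positive involvement, twin independence and immunity to the reversal bias. Any two of those three properties are satisfied by some regular and unanimous {\sc scc}.
\end{thmC}

The special position of Minimax has been noticed for a long time. After the no show theorem of Moulin (1988), P\'erez (2001) found that nearly all the known Condorcet {\sc scc}s violate positive involvement, while Minimax satisfies it. Kasper et al.\ (2019) determined the largest Condorcet {\sc scc} with that property. The closest results to Theorem B are those of Holliday and Pacuit (2025) and Brandt et al.\ (2025), who derive Minimax from participation axioms when there are three alternatives. The former assume a form of immunity to spoilers and leave the case of more alternatives open. The latter assume the Condorcet principle.

The closest result to Theorem C is due to Holliday (2026), who improves on Holliday (2024). He proves that a resolvable Condorcet {\sc scc} satisfying positive involvement sometimes selects a Condorcet loser and cannot be independent of clones. His theorem does not need regularity, so ours does not contain it. On the other hand, we do not assume the Condorcet principle, and we determine the {\sc scc} at every profile. Adjacent clones on which the electorate splits in a fixed proportion have been considered, for scoring rules, by Goto (2026).

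Theorem A is reminiscent of the theory of decisions under ignorance. There, invariance under the duplication of states forces acts to be judged by their worst and best outcomes (Milnor, 1954; Arrow and Hurwicz, 1972).\footnote{Congar and Merlin (2012) characterize in that spirit the maximin rule based on the ranks of the alternatives, which is different from the pairwise {\sc scc}s considered here.} We borrow from that theory the use of duplication together with symmetry. Its starting assumption, however, is that the comparison of two acts depends only on their own outcomes. The analogous assumption here would be that the contest between $x$ and $y$ is unaffected by the margin between two further alternatives, and we have to prove a statement of that kind (Proposition \ref{transport}).

The idea is the following. Positive involvement allows us to modify such a margin without letting $y$ overtake $x$, provided that we increase the margin of $x$ over $y$ by the same amount. We replace $x$ and $y$ by many twins and spread that cost over many perfect matchings between the two families. Neutrality keeps all the twins of $x$ among the winners, so every matching can be used in turn, and the cost vanishes in the limit. The analysis of a few small graphs then shows that a single departure from Maximax implies the Condorcet principle, and that the Condorcet principle implies Minimax.

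We close with the scope of the result. The proof uses arbitrarily large sets of alternatives, and we make no claim about {\sc scc}s defined only up to a given number of them. With at most three alternatives, for instance, the Borda count satisfies all our axioms. Nor do we claim that each component of regularity is indispensable.

\section{Preliminary definitions}\label{defs}

An \emph{agenda} is a finite set $N\subseteq\mathbb{N}$ with $|N|\ge2$. A \emph{profile} on $N$ is a finite nonempty list $p=(p_1,\dots,p_h)$ of linear orders on $N$. We write $p+p'$ for the concatenation of two profiles on the same agenda and $kp$ for the concatenation of $k$ copies of $p$. The superscript $r$ denotes reversal, so that $p^r$ is obtained by reversing every order in $p$. For $x,y\in N$, the \emph{margin} of $x$ over $y$ is
\[
m_p(x,y)=|\{i: x>_{p_i}y\}|-|\{i: y>_{p_i}x\}|.
\]
In particular, $m_p(x,x)=0$.

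A {\sc scc} is a function $C$ associating with every profile $p$, on every agenda $N$, a nonempty set $C(p)\subseteq N$. It suffers the \emph{reversal bias} if $C(p)=C(p^r)=\{x\}$ for some $p$ and $x$, and it is \emph{immune} to it otherwise. It is \emph{unanimous} if $C(p)=\{x\}$ whenever everybody ranks $x$ first. It satisfies the \emph{Condorcet principle} if $C(p)=\{x\}$ whenever $x$ is a Condorcet winner, that is, $m_p(x,y)>0$ for all $y\ne x$.

Given $C$, we say that a change from $p$ to $p'$ is \emph{safe for $x$} if
\begin{equation}\label{safe}
x\in C(p)\quad\mbox{implies}\quad x\in C(p')\subseteq C(p).
\end{equation}
Condition \eqref{safe} says exactly that, whichever fixed linear order is used to break ties, if $x$ is elected at $p$ then it is elected at $p'$. Indeed, if some $y\in C(p')\setminus C(p)$ existed, a tie-breaking order starting with $y,x$ would elect $x$ at $p$ and $y$ at $p'$. The other implications are immediate.

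We call $C$ \emph{regular} if it has the following six properties.\footnote{Pairwise {\sc scc}s are characterized by Ding et al.\ (2025). Homogeneity and continuity come from Smith (1973) and Young (1975). Responsiveness is the weak positive responsiveness of Holliday and Pacuit (2025).}
\begin{itemize}
\item \emph{Pairwise}: $m_p=m_{p'}$ implies $C(p)=C(p')$.
\item \emph{Neutral}: renaming the alternatives renames the winners accordingly.
\item \emph{Homogeneous}: $C(kp)=C(p)$ for all $k\ge1$.
\item \emph{Continuous}: for all $p,p'$ on the same agenda, $C(kp+p')\subseteq C(p)$ for all sufficiently large $k$.
\item \emph{Monotonic}: moving $x$ up in one order, with no other change, is safe for $x$.
\item \emph{Responsive}: if $x\in C(p)$ and $p'$ is obtained by moving $x$ from the last to the first position in one order, then $C(p')=\{x\}$.
\end{itemize}

We say that $C$ satisfies \emph{positive involvement} if adding an individual who ranks $x$ first is safe for $x$.\footnote{The name is due to Saari (1995). For correspondences, the axiom is often stated without the inclusion $C(p')\subseteq C(p)$. Our proof uses that inclusion, both here and in monotonicity.} Two alternatives $x,x'$ are \emph{twins} in $p$ if they are adjacent in every order of $p$ and $m_p(x,x')=0$. We say that $C$ is \emph{twin independent} if, whenever $x,x'$ are twins in a profile $p$ on at least three alternatives, the profile $p'$ obtained by deleting $x'$ satisfies $C(p')=C(p)\setminus\{x'\}$.

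We denote by $\mathfrak{C}^*$ the set of the regular {\sc scc}s satisfying positive involvement and twin independence.

\section{The Minimax and Maximax {\sc scc}s}

The Minimax and Maximax {\sc scc}s are defined, for every profile $p$ on $N$, by
\[
M(p)=\underset{x\in N}{\mathrm{argmax}}\ \min_{y\in N} m_p(x,y),\qquad
Max(p)=\underset{x\in N}{\mathrm{argmax}}\ \max_{y\in N} m_p(x,y).
\]
Neither set changes if $y$ is restricted to $N\setminus\{x\}$. For $M$, the restriction affects only the score of a Condorcet winner, who is the only winner in both cases. For $Max$, the highest score is positive unless all the margins vanish. In particular, $M$ is the {\sc scc} studied by Bubboloni and Gori (2016).

\begin{proposition}\label{two}
$M,Max\in\mathfrak{C}^*$. Moreover, $Max$ is immune to the reversal bias and is not unanimous.
\end{proposition}

\begin{proof}
Both {\sc scc}s maximize a neutral score which is a continuous and positively homogeneous function of the margins. That gives the first four properties of regularity. Adding a twin changes none of the sets $\{m_p(x,y):y\in N\}$, and the new alternative has the same set as its twin. That gives twin independence.

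Now use the scores with $y\ne x$. Moving $x$ up does not decrease its score and does not increase any other score. Moving it from last to first increases its score by $2$. Adding an individual who ranks $x$ first increases the score of $x$ by $1$ and any other score by at most $1$. Thus $M,Max\in\mathfrak{C}^*$.

If $Max(p)=\{x\}$, then the largest margin is positive and is attained only at pairs of the form $(x,y)$. The winners at $p^r$ are the second terms of those pairs, so $x\notin Max(p^r)$. Finally, if everybody has the ranking $1,2,3$, then $Max(p)=\{1,2\}$.
\end{proof}

The converse is the main result of the paper. It is proved in Section \ref{proofs}.

\begin{theorem}\label{main}
$\mathfrak{C}^*=\{M,Max\}$.
\end{theorem}

\begin{corollary}\label{corB}
Let $C\in\mathfrak{C}^*$. The following are equivalent: $C$ is unanimous; $C$ satisfies the Condorcet principle; $C$ suffers the reversal bias; $C=M$.
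\end{corollary}

\begin{proof}
$M$ has the first three properties, the third by the example in the introduction. By Proposition \ref{two}, $Max$ has none of them. Apply Theorem \ref{main}.
\end{proof}

\section{The Borda and Midrange {\sc scc}s}

Consider the Borda {\sc scc} and the {\sc scc} which we call Midrange, given by
\[
\begin{array}{l}
Bor(p)=\underset{x\in N}{\mathrm{argmax}}\ \sum_{y\in N} m_p(x,y),\\[3mm]
Mid(p)=\underset{x\in N}{\mathrm{argmax}}\ \Big(\min_{y\in N} m_p(x,y)+\max_{y\in N} m_p(x,y)\Big).
\end{array}
\]

\begin{proposition}\label{others}
$Bor$ and $Mid$ are regular, unanimous and immune to the reversal bias. Moreover, $Bor$ satisfies positive involvement and $Mid$ is twin independent.
\end{proposition}

\begin{proof}
Regularity and the last sentence are checked as in Proposition \ref{two}. For the responsiveness of $Mid$, suppose that all the margins of $x$ over the other alternatives increase. If one of them was nonnegative, the maximum in the score of $x$ increases. Otherwise, the minimum does.

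If $h$ individuals all rank $x$ first, then $x$ has Midrange score $h$ and no other alternative has a positive score. The unanimity of $Bor$ is clear. Finally, both scores change sign under reversal. A unique maximizer at $p$ is thus the unique minimizer at $p^r$, and it does not win there.
\end{proof}

\begin{corollary}\label{corC}
No regular and unanimous {\sc scc} satisfies positive involvement, twin independence and immunity to the reversal bias. Each pair of those properties is satisfied by one of $M$, $Bor$ and $Mid$.
\end{corollary}

\begin{proof}
Combine Corollary \ref{corB} with Propositions \ref{two} and \ref{others}.
\end{proof}

\section{Proof of Theorem \ref{main}}\label{proofs}

Fix $C\in\mathfrak{C}^*$ for the whole section. The theorem rests on two propositions, which are proved in Sections \ref{secP1} and \ref{secP2}.

\begin{proposition}\label{P1}
If $C(p)\not\subseteq Max(p)$ for some $p$, then $C$ satisfies the Condorcet principle.
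\end{proposition}

\begin{proposition}\label{P2}
If $C$ satisfies the Condorcet principle, then $C(p)\subseteq M(p)$ for all $p$.
\end{proposition}

By those propositions, there is $G\in\{M,Max\}$ such that $C(p)\subseteq G(p)$ for all $p$. Let $x\in G(p)$, and let $p'$ consist of two orders which rank $x$ first and are opposite on the other alternatives. For every $k\ge1$ we have $G(kp+p')=\{x\}$, and hence $C(kp+p')=\{x\}$. Continuity gives $x\in C(p)$. Thus $C=G$ and, together with Proposition \ref{two}, that proves Theorem \ref{main}.

\subsection{Margin graphs}

All the numbers below are rational. A \emph{margin graph} on $N$ is a function $m:N^2\to\mathbb{Q}$ such that $m(x,y)=-m(y,x)$. Its \emph{arcs} are the pairs with a positive margin. We write $x\arc{a}y$ for $m(x,y)=a$, and a list on either side of the arrow stands for all the corresponding pairs. When a graph is described by its arcs, the margins not mentioned are zero. To \emph{delete} an arc is to set its margin to zero.

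The \emph{row} of $x$ is the function $m(x,\cdot)$ on $N$, including the entry $m(x,x)=0$. Rows are compared entry by entry. Two alternatives are \emph{twins} if their rows are equal. We say that $u$ \emph{covers} $z\ne u$ if $m(u,\cdot)\ge m(z,\cdot)$. To \emph{raise} $x$ is to increase some of its margins, leaving unchanged the margins not involving $x$.

A \emph{weighted profile} is a finite list of linear orders with nonnegative weights. Its \emph{weight} is the sum of the weights, and its margin graph is defined by linearity. Two margin graphs will be used repeatedly.
\begin{itemize}
\item $e_x$ has the arcs $x\arc{1}z$ for all $z\neq x$.
\item $B_{xy}$ has those arcs and also $y\arc{1}z$ for all $z\notin\{x,y\}$. It is the margin graph of two orders of weight $1/2$ which start with $x,y$ and are opposite on the other alternatives.
\end{itemize}

We recall the construction of McGarvey (1953). If $L$ orders $N\setminus\{z,w\}$, the two orders $z,w,L$ and $L^r,z,w$ produce the single arc $z\arc{2}w$, while two opposite orders produce no arc. Hence every margin graph with even integer entries is $m_p$ for some $p$, and $p$ may be chosen to contain any prescribed orders. Since $C$ is pairwise and homogeneous, we can define $C(m)=C(p)$, where $m_p$ is any positive multiple of $m$.

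\begin{lemma}\label{basic}
Let $m$ be a margin graph on $N$.
\begin{itemize}
\item[(i)] Let $x\in C(m)$. If $m'$ is obtained by raising $x$, or by adding the margin graph of a weighted profile in which $x$ is always first, then $x\in C(m')\subseteq C(m)$.
\item[(ii)] If $x\in C(m)$ and $\varepsilon>0$, then $C(m+\varepsilon e_x)=\{x\}$.
\item[(iii)] $C(m')\subseteq C(m)$ for all $m'$ sufficiently close to $m$.
\item[(iv)] Twins win or lose together. Adding or removing a twin does not change the status of the other alternatives.
\item[(v)] If $u$ covers $z$ and $z\in C(m)$, then $u\in C(m)$.
\end{itemize}
\end{lemma}

\begin{proof}
For (i) and (ii), clear denominators and realize $m$ by a profile containing enough orders of the required kinds. Then apply monotonicity, positive involvement or responsiveness to one individual at a time.

(iii) Let $x\notin C(m)$. By continuity, $x\notin C(m+\varepsilon e_x)$ for some $\varepsilon>0$. Put $v=m+\varepsilon e_x-m'$. If $m'$ is close to $m$, then $v(x,z)\ge\varepsilon/2$ for all $z\ne x$. Moreover, by McGarvey's construction, the restriction of $v$ to $N\setminus\{x\}$ comes from a weighted profile of weight $\varepsilon/2$. Thus $m+\varepsilon e_x$ is obtained from $m'$ by adding that profile with $x$ on top and then raising $x$. By (i), $x\notin C(m')$.

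(iv) The first claim is neutrality. To realize a new twin $x'$ of $x$, double a profile and insert $x'$ just above $x$ in one copy and just below $x$ in the other. Then apply twin independence.

(v) Raise $z$ until it is a twin of $u$, obtaining $m'$. By (i) and (iv), $u\in C(m')\subseteq C(m)$.
\end{proof}

Let $d_m(u)=\max_{w\in N}m(w,u)\ge0$, so that Minimax selects the minimizers of $d_m$. We say that $u$ \emph{outvotes} $z$ if $m(u,z)>d_m(u)$. The next observation goes back to Moulin (1988) and P\'erez (1995).

\begin{lemma}\label{outvote}
If $C$ satisfies the Condorcet principle and $u$ outvotes $z$ in $m$, then $z\notin C(m)$.
\end{lemma}

\begin{proof}
Let $d_m(u)<t<m(u,z)$. Then $u$ is a Condorcet winner in $m+tB_{zu}$, so $z$ loses there. Apply Lemma \ref{basic}(i).
\end{proof}

\subsection{The transport of a winner}

We first show that a loser $y$ remains a loser after a change among third parties, if the margin of a winner over $y$ grows enough. The argument combines the addition and the removal of individuals, as in Moulin (1988) and Holliday (2026).

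\begin{lemma}\label{pair}
Let $x\in C(m)$ and $y\notin C(m)$. Let $\Delta$ be the margin graph of a weighted profile of weight $s$, and assume that
\[
\Delta(x,y)=s,\qquad \Delta(x,\cdot)\ge0,\qquad \Delta(y,\cdot)\le0 .
\]
Then $y\notin C(m+\Delta)$.
\end{lemma}

\begin{proof}
Let $R=N\setminus\{x,y\}$. Restrict the orders of the profile to $R$ and halve their weights. Let $\alpha$ be the margin graph obtained by putting $x,y$ on top of those orders. Let $\beta$ be the one obtained by putting $y,x$ on top of their reversals. Define $m^*$ as $m+\Delta/2$ on $R^2$ and, for $z\in R$, by
\[
\begin{array}{c}
m^*(x,y)=m(x,y)+\frac s2,\qquad m^*(y,z)=m(y,z)+\frac s2,\\[2mm]
m^*(x,z)=m(x,z)+\Delta(x,z)+\frac s2 .
\end{array}
\]
Then $m^*$ is obtained from $m+\alpha$ by raising $x$, so Lemma \ref{basic}(i) gives $y\notin C(m^*)$. It is also obtained from $m+\Delta+\beta$ by raising $y$. By the same lemma, $y\in C(m+\Delta)$ would give $y\in C(m^*)$.
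\end{proof}

The key proposition removes the cost paid on the margin of $x$ over $y$.

\begin{proposition}\label{transport}
Let $m,m'$ be margin graphs on $N$, and let $N$ be the disjoint union of $\{x\}$, $Y$ and $D$. Assume that $m'(x,\cdot)\ge m(x,\cdot)$, that $m'(y,\cdot)\le m(y,\cdot)$ for all $y\in Y$, and that one of the following conditions holds:
\begin{itemize}
\item[(a)] for every $z\in D$, some element of $\{x\}\cup Y$ covers $z$ both in $m$ and in $m'$;
\item[(b)] $C$ satisfies the Condorcet principle, $m'(x,\cdot)=m(x,\cdot)$ and, for every $z\in D$, some alternative outvotes $z$ both in $m$ and in $m'$.
\end{itemize}
Then $x\in C(m)$ implies $x\in C(m')$.
\end{proposition}

\begin{proof}
Let $x\in C(m)$ and fix a small $\varepsilon>0$. Obtain $m_0$ from $m$, and $m_1$ from $m'$, by giving $x$ the margin $m'(x,y)+\varepsilon$ over each $y\in Y$ and the margin $m'(x,z)+2\varepsilon$ over each $z\in D$. By Lemma \ref{basic}(i) and (ii), $C(m_0)=\{x\}$.

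Let $v=m_1-m_0$ and let $E$ be its set of arcs. In $v$ the row of $x$ vanishes and the rows of $Y$ are nonpositive. Hence every $e=(z,w)\in E$ has $z\in D$ and $w\in D\cup Y$. Choose a positive integer $q$ with $\sum_{e\in E}v(e)/q\le\varepsilon/2$, and put
\[
s_e=\begin{cases}v(e)/q&\mbox{if } w\in Y,\\ v(e)/q^2&\mbox{if } w\in D,\end{cases}
\qquad\qquad s=\sum_{e\in E}s_e\le\frac\varepsilon2 .
\]
Let $I=\mathbb{Z}_q\times\mathbb{Z}_q$ and, for $l\in\mathbb{Z}_q$, let $I_l=\{l\}\times\mathbb{Z}_q$. Replace $x$ by the twins $x_i$ and every $y\in Y$ by the twins $y_i$, where $i\in I$. The elements of $D$ are not duplicated. Given a margin graph $g$ on $N$, let $\widetilde g$ denote the corresponding graph on the enlarged agenda.

\medskip
\noindent\emph{Step 1: the weighted profiles.} For $e=(z,w)\in E$, $k\in I$ and $l\in\mathbb{Z}_q$, let $\Gamma(e,k,l)$ be the directed graph on the enlarged agenda with the following arcs:
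\begin{itemize}
\item $x_i\to y_{i+k}$, for $i\in I$ and $y\in Y$;
\item $x_i\to y_{j+k}$, for distinct $i,j\in I_l$ and $y\in Y$;
\item $z\to w_{j+k}$ for $j\in I_l$ if $w\in Y$, and $z\to w$ if $w\in D$.
\end{itemize}
We claim that there are two linear orders which both contain all those arcs and disagree on every other pair. It suffices to find them on each connected component, since the components can then be listed in opposite sequences.

A component consisting of all the arcs from a set $A$ to a set $A'$ is handled by the orders $A,A'$ and $A^r,(A')^r$, where each set is ordered arbitrarily. Apart from isolated vertices, the only other kind of component is the one containing $z$ when $w\in Y$. Its remaining vertices form the sets
\[
A=\{x_i:i\in I_l\},\quad W=\{w_{j+k}:j\in I_l\},\quad O=\{y_{j+k}:j\in I_l,\ y\in Y\setminus\{w\}\}.
\]
For it we use the orders $z,A,W,O$ and $A^r,O^r,z,W^r$. That proves the claim.

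Fix $k\in I$. For every $e$ and $l$, give weight $s_e/(2q)$ to each of the two orders associated with $\Gamma(e,k,l)$. We get a weighted profile of weight $s$, whose margin graph is
\[
\Delta_k=\frac{1}{q^2}\,\widetilde v+P_k .
\]
Here $P_k$ has the arcs $x_i\arc{s}y_{i+k}$, together with the arcs $x_i\arc{s/q}y_{j+k}$ for distinct $i,j$ with the same first coordinate. Note that $\sum_{k\in I}P_k$ has the same margin
\[
s+(q-1)\frac sq\le\varepsilon
\]
on all the pairs $(x_i,y_j)$.

\medskip
\noindent\emph{Step 2: the alternatives in $D$.} Starting from $\widetilde m_0$, add the graphs $\Delta_k$, for $k\in I$, one at a time. Every graph $Q$ met in the process comes from $\widetilde m_\theta$, for some $m_\theta=m_0+\theta v$ with $\theta\in[0,1]$, by increasing each margin of an $x_i$ over a $y_j$ by at most $\varepsilon$. We show that
\begin{equation}\label{notD}
C(Q)\not\subseteq D .
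\end{equation}
Assume (a). If $x$ covers $z\in D$ in $m$ and $m'$, then it covers $z$ in $m_\theta$, and every $x_i$ covers $z$ in $Q$. If $y\in Y$ covers $z$ in $m$ and $m'$, then it covers $z$ in $m_\theta$, and moreover $m_\theta(y,x)\ge m_\theta(z,x)+\varepsilon$. Hence every $y_j$ covers $z$ in $Q$. Now \eqref{notD} follows from Lemma \ref{basic}(v).

Assume (b), and let $u$ outvote $z\in D$ in $m$ and $m'$. The function $g\mapsto g(u,z)-d_g(u)$ is concave, so it is bounded below by a positive constant on the segment joining $m$ and $m'$. The entries of $Q$ are within $2\varepsilon$ of those of $\widetilde g$, for some $g$ on that segment. If $\varepsilon$ is small enough, every $z\in D$ is thus outvoted in $Q$, and \eqref{notD} follows from Lemma \ref{outvote}.

\medskip
\noindent\emph{Step 3: the induction.} We prove that, in every $Q$, all the $x_i$ win and all the $y_j$ lose. That is true for $\widetilde m_0$ by Lemma \ref{basic}(iv). Suppose that it is true for $Q$, and consider the next graph $Q+\Delta_k$. Given $y\in Y$ and $j\in I$, Lemma \ref{pair} applies to $x_{j-k}$ and $y_j$, and gives $y_j\notin C(Q+\Delta_k)$. By \eqref{notD}, some $x_i$ wins. The graph $Q+\Delta_k$ is invariant under the simultaneous translation of all the indices, so by neutrality all the $x_i$ win.

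In the last graph, the $x_i$ are twins again, and so are the $y_j$ for each $y\in Y$. Removing the extra twins, we find that $x$ wins in a margin graph on $N$ whose entries are within $2\varepsilon$ of those of $m'$. As $\varepsilon$ is arbitrarily small, Lemma \ref{basic}(iii) gives $x\in C(m')$.
\end{proof}

When we apply Proposition \ref{transport}, we say that we \emph{transport $x$ with rivals $Y$}. Condition (b) is used only in Section \ref{secP2}.

\begin{corollary}\label{strict}
Under the assumptions of Proposition \ref{transport} with condition (a), if $C(m)\cap Y=\varnothing$, then $C(m')\cap Y=\varnothing$.
\end{corollary}

\begin{proof}
Let $y\in Y$. For small $\eta>0$, no element of $Y$ wins in $m+\eta e_y$, by Lemma \ref{basic}(iii). Adding $\eta e_y$ to both graphs preserves the assumptions. By Lemma \ref{basic}(v) we get $x\in C(m+\eta e_y)$, and so $x\in C(m'+\eta e_y)$. By Lemma \ref{basic}(ii), $y\notin C(m')$.
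\end{proof}

\subsection{Duels and their properties}

A margin graph $m$ is a \emph{duel} for the pair $(x,y)$ if $m(x,y)>0$ and $x$ covers every alternative other than $x$ and $y$. In a duel we have $m(x,\cdot)\ge0$ and $m(y,\cdot)\ge-m(x,y)$. The \emph{point} of $z\in N$ is $(m(x,z),m(y,z))$, and the \emph{trace} $T(m)$ is the set of all the points, those of $x$ and $y$ included. We write
\[
(s,t)\preceq(s',t')\quad\mbox{if}\quad s\ge s'\ \mbox{ and }\ t\le t',
\]
so that a greater point is better for $y$.

\begin{lemma}\label{compare}
Let $m,m'$ be duels for $(x,y)$, possibly on different agendas, with $m(x,y)\ge m'(x,y)$. Assume that every point of $T(m)$ is $\preceq$ some point of $T(m')$, and that every point of $T(m')$ is $\succeq$ some point of $T(m)$. Then $y\in C(m)$ implies $y\in C(m')$.
\end{lemma}

\begin{proof}
We first enlarge a duel $m$ so that every point of its trace belongs to an alternative other than $x$ and $y$. Add a twin of $x$ and a twin $y'$ of $y$, and then delete all the arcs leaving $y'$. Both before and after the deletion, $y$ covers $y'$ and $x$ covers the alternatives outside $\{x,y,y'\}$. The rows of $x$ and $y$ do not change. Transporting $y$ with rival $x$ in both directions, we see that the status of $y$ is unchanged. After the deletion, $x$ covers $y'$ too, so we have a duel with the same trace.

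Enlarge both $m$ and $m'$ in that way. Consider the pairs $(z,z')$ of alternatives other than $x$ and $y$ such that the point of $z$ in $m$ is $\preceq$ the point of $z'$ in $m'$. Every $z$ and every $z'$ occurs in some pair. Take as a new agenda $x$, $y$ and those pairs, and regard $(z,z')$ as a copy of $z$ in $m$ and as a copy of $z'$ in $m'$. That amounts to adding twins. From the first graph to the second, the row of $y$ does not decrease and the row of $x$ does not increase. Transport $y$ with rival $x$.
\end{proof}

For $a\ge b\ge0$ and $c>0$, let $S(a,b,c)$ be the margin graph on $\{x,y,u,w\}$ given by
\[
x,u\arc{b}y,\qquad x\arc{a}u,w,\qquad y\arc{c}w .
\]
If $b>0$, it is a duel for $(x,y)$, with trace $\{(0,-b),(b,0),(a,-b),(a,c)\}$. We call the triple $(a,b,c)$ \emph{favourable} if $b>0$ and $y\notin C(S(a,b,c))$. Positive multiples of a favourable triple are favourable.

\begin{lemma}\label{into}
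Let $a\ge b>0$ and $c>0$. Let $m$ be a duel for $(x,y)$ in which $y$ loses, $m(x,y)\le b$, every margin of $x$ is at most $a$, and some margin of $y$ is at least $c$. Then $(a,b,c)$ is favourable. In particular, a favourable triple remains so when $b$ is increased up to $a$ or $c$ is decreased.
\end{lemma}

\begin{proof}
The points $(0,-b)$ and $(b,0)$ are $\preceq$ the points of $x$ and $y$ in $m$, respectively. The points $(a,-b)$ and $(a,c)$ are $\preceq$ the point of an alternative which $y$ beats by at least $c$. Every point of $T(m)$ is $\succeq(a,-b)$. By Lemma \ref{compare}, if $y$ won in $S(a,b,c)$, it would win in $m$.
\end{proof}

The next lemma is a converse. Its essential content is that the point $(0,0)$ is allowed.

\begin{lemma}\label{outof}
Let $(a,b,c)$ be favourable. Let $m$ be a duel for $(x,y)$ such that $m(x,y)=b$, $(a,-b)\in T(m)$, and every point of $T(m)$ is $\preceq(0,0)$ or $\preceq(a,c)$. Then $y\notin C(m)$.
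\end{lemma}

\begin{proof}
Consider the margin graph $Q$ on $\{x,y,y^*,u,v,o,w\}$ given by
\[
x,u\arc{b}y,y^*,\qquad v\arc{b}y,\qquad o\arc{b}y^*,\qquad x\arc{a}u,v,w,\qquad y,y^*\arc{c}w .
\]
In $Q$, and in all its modifications below, $x$ covers $u$, $v$, $o$ and $w$.

Suppose that $y^*\in C(Q)$. Delete the arc $y\to w$, transporting $y^*$ with rivals $x,y$. We get a duel for $(x,y^*)$ in which $y^*$ wins. Its trace is that of $S(a,b,c)$ together with $(a,0)$. Lemma \ref{compare} then contradicts the fact that $(a,b,c)$ is favourable. Hence $y^*\notin C(Q)$. By Lemma \ref{basic}(iii), we can fix $\eta\in(0,b)$ such that $y^*$ also loses in $Q'=Q+\eta e_{y^*}$.

Suppose that $y\in C(Q')$. Delete the arc $x\to v$, transporting $y$ with rivals $x,y^*$, and then add $\eta e_y$. By Lemma \ref{basic}(ii), $y$ becomes the only winner. But the resulting graph is invariant under the permutation which exchanges $y$ with $y^*$ and $v$ with $o$, against neutrality.

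Thus $y$ and $y^*$ both lose in $Q'$. By Corollary \ref{strict}, they lose in the graph $m'$ obtained from $Q'$ by deleting the arc $y^*\to w$. That graph is a duel for $(x,y)$ with $m'(x,y)=b$. Its trace contains the point $(0,0)$ of $o$ and the point $(a,c)$ of $w$, and all its points are $\succeq(a,-b)$. Lemma \ref{compare}, applied to $m$ and $m'$, gives $y\notin C(m)$.
\end{proof}

We now give two ways of producing new favourable triples.

\begin{lemma}\label{halve}
If $(a,b,c)$ is favourable, then so is $(a+\frac b2,\frac b2,c+\frac b2)$.
\end{lemma}

\begin{proof}
Let $m$ consist of two disjoint copies of $S(a,b,c)$, on $\{x,y,u,w\}$ and $\{x',y',u',w'\}$, with zero margins between them. Then $x$ covers $u,w$ and $x'$ covers $u',w'$.

Suppose that $y\in C(m)$. Delete $y'\to w'$, transporting $y$ with rivals $x,x',y'$. Now $x'$ covers $y'$ as well. Delete all the other arcs of the second copy, transporting $y$ with rivals $x,x'$. We get a duel for $(x,y)$ in which $y$ wins, and whose trace is that of $S(a,b,c)$ together with $(0,0)$. That contradicts Lemma \ref{outof}. So $y$ loses in $m$ and, by symmetry, so does $y'$. By Lemma \ref{basic}(v) and symmetry, $x\in C(m)$.

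Let $t=b/2$. Add $tB_{xy'}$, and then raise to $a+t$ the margins of $x$ over all the alternatives other than $y'$. By Lemma \ref{basic}(i), $y$ and $y'$ still lose. The margins of $x$, $x'$ and $u'$ over $y'$ are now all equal to $t$, and $x$ covers every other alternative except possibly $y$ and $y'$. Delete $y\to w$. By Corollary \ref{strict} with $Y=\{y,y'\}$, the alternative $y'$ still loses. We have reached a duel for $(x,y')$ in which $y'$ beats $w'$ by $c+t$, and Lemma \ref{into} applies.
\end{proof}

\begin{lemma}\label{square}
Let $\rho>1$. If $(1,b,\rho)$ is favourable for all $b\in(0,1]$, then $(1,1,\rho^2)$ is favourable.
\end{lemma}

\begin{proof}
For $\eta\in[0,1]$, let $R_\eta$ be the margin graph on $\{x,y,z,u,v,w\}$ given by
\[
x,v\arc{\eta}y,\qquad x\arc{1}z,u,v,w,\qquad y,u\arc{1}z,\qquad y\arc{\rho}u,w,\qquad z\arc{\rho^2}w .
\]
In $R_\eta$, and in all its modifications below, $x$ covers $u$, $v$ and $w$.

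Suppose that $z\in C(R_0)$. Delete $x\to v$, transporting $z$ with rivals $x,y$. We get a duel for $(y,z)$ with trace
\[
\{(0,-1),(1,0),(0,0),(\rho,-1),(\rho,\rho^2)\}.
\]
The triple $(\rho,1,\rho^2)$ is a multiple of $(1,1/\rho,\rho)$, so it is favourable, and Lemma \ref{outof} gives a contradiction. Hence $z\notin C(R_0)$, and we can fix $\eta\in(0,1]$ with $z\notin C(R_\eta)$.

Suppose that $y\in C(R_\eta)$. Delete $z\to w$, transporting $y$ with rivals $x,z$. We get a duel for $(x,y)$ with trace
\[
\{(0,-\eta),(\eta,0),(1,-\eta),(1,1),(1,\rho)\}.
\]
Since $(1,\eta,\rho)$ is favourable, Lemma \ref{outof} again gives a contradiction.

Thus $y$ and $z$ lose in $R_\eta$. By Corollary \ref{strict}, they still lose after the deletion of $y\to u$ and $y\to w$. The resulting graph is a duel for $(x,z)$, and Lemma \ref{into} shows that $(1,1,\rho^2)$ is favourable.
\end{proof}

\subsection{Proof of Proposition \ref{P1}}\label{secP1}

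We first find a favourable triple $(1,1,c)$ with $c>1$. By assumption, there are $m$, $x\in C(m)$ and an arc $(y,w)$ such that $m(y,w)$ exceeds every entry in the row of $x$. Then $y\ne x$. If $w=x$, we add a twin of $x$ and use it as $w$.

Raise the margins of $x$ over all the other alternatives to a common value which is greater than every entry in its row and smaller than $m(y,w)$. Then add $tB_{xy}$. By Lemma \ref{basic}(i) and (ii), $x$ is the only winner. It beats every other alternative by the same margin $a>t$, while $y$ beats $w$ by more than $a$. For $t$ large, $x$ covers all the alternatives other than $x$ and $y$. By Lemma \ref{into} and scaling, $(1,1,c)$ is favourable for some $c>1$.

We next show that $c$ can be made arbitrarily large. Let $(1,1,c)$ be favourable with $c>1$, and put $\rho=(c+1)/2$. By Lemma \ref{halve}, the triples
\[
(2-2^{-k},\;2^{-k},\;c+1-2^{-k}),\qquad k\ge0,
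\]
are favourable. The ratio of the second entry to the first tends to zero, and the ratio of the third entry to the first is at least $\rho$. By Lemma \ref{into}, $(1,b,\rho)$ is then favourable for all $b\in(0,1]$. By Lemma \ref{square}, $(1,1,\rho^2)$ is favourable, where
\[
\rho^2=c+\frac{(c-1)^2}{4}.
\]
Repeating the argument, we make $c$ and $\rho$ tend to infinity. Therefore $(1,b,c)$ is favourable for all $b\in(0,1]$ and all $c>0$.

By Lemma \ref{basic}(v), $x$ wins in all the graphs $S(1,b,c)$ with $b>0$, and by Lemma \ref{basic}(iii) it wins in $S(1,0,c)$. In that graph, raise the margin of $x$ over $y$ to $1$ and add $e_x$. It follows that, for every $c>0$, $x$ is the only winner in the duel $K_c$ given by
\[
x\arc{2}y,u,w,\qquad y\arc{c}w ,
\]
whose trace is $\{(0,-2),(2,0),(2,c)\}$.

Finally, let $m$ be any margin graph with a Condorcet winner $x$. After scaling, and adding a twin of another alternative if necessary, we may assume that $|N|\ge3$ and that $x$ beats every other alternative by at least $2$. Let $m_0$ be obtained by lowering all those margins to $2$.

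Suppose that some $y\ne x$ wins in $m_0$. Raise its margins over the elements of $D=N\setminus\{x,y\}$ to a common value $c$ exceeding all the entries of $m_0$. Then $y$ wins and covers every element of $D$. Delete all the arcs inside $D$, transporting $y$ with rival $x$. We get a duel for $(x,y)$ in which $y$ wins and which has the same trace as $K_c$. That contradicts Lemma \ref{compare}. Hence $C(m_0)=\{x\}$, and Lemma \ref{basic}(i) gives $C(m)=\{x\}$.

\subsection{Proof of Proposition \ref{P2}}\label{secP2}

Assume the Condorcet principle. Given $\mu>0$, call $(m,x,y,z)$ a \emph{$\mu$-violation} if $x,y,z$ are distinct and
\[
x\in C(m),\qquad d_m(x)>d_m(y)+\mu,\qquad m(y,z)>\mu,\qquad m(x,z)\le d_m(x).
\]
Its \emph{level} is the positive number $d_m(x)$.

Suppose that the proposition is false. Then there are $m$, $x\in C(m)$ and $y$ with $\gamma=d_m(x)-d_m(y)>0$. Add a twin $z$ of $y$ and then add $\frac\gamma4B_{xy}$. The alternative $x$ still wins, and the difference between the greatest defeats of $x$ and $y$ is at least $\gamma/2$. Moreover, $y$ beats $z$ by $\gamma/4$, and $x$ has the same margin over $z$ as over $y$. We thus have a $\mu$-violation for $\mu=\gamma/5$.

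We reach a contradiction by showing that every $\mu$-violation $(m,x,y,z)$ of level $\ell$ produces a $\mu$-violation of level less than $\ell-\mu$. Put $\delta=d_m(y)$.

\medskip
\noindent\emph{Step 1: creating a cycle through $x$ and $z$.} Choose $w$ with $m(w,x)=\ell$. By Lemma \ref{outvote}, $y$ does not outvote $x$, so $w\ne y$. Adding a twin of $z$ if necessary, we may assume $w\ne z$. Let $R=N\setminus\{x,y,z,w\}$. Fix a number $H>\ell+1$ exceeding all the entries of $m$, and a number $\nu$ with
\[
\mu<\nu<\min\{\ell,m(y,z)\}.
\]
Given $\varepsilon\in(0,1)$, we make three changes, after each of which $x$ wins.
\begin{enumerate}
\item Raise the margin of $x$ over $z$ to $\ell+\varepsilon$, and its margins over the elements of $R$ to $H$. The greatest defeat of $x$ is still $\ell$, and its row will not change in the next two steps. Thus $x$ outvotes $z$ and all the elements of $R$.
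\item Increase the margin of $z$ over $w$ to $2H$, transporting $x$ with rivals $y,w$ under condition (b). Now $z$ outvotes $w$.
\item Set the margin of $z$ over $w$ to $\ell+2\varepsilon$ and all the other margins inside $R\cup\{z,w\}$ to zero. Lower the margin of $y$ over $z$ to $\nu$, and delete the arc $y\to w$ if it is present. The greatest defeat of $z$ becomes $\ell+\varepsilon$, so $z$ still outvotes $w$. We can thus transport $x$ with rival $y$ under condition (b).
\end{enumerate}
Let $\varepsilon$ tend to zero. By Lemma \ref{basic}(iii), $x$ wins in the limit graph $m_1$. That graph contains the cycle
\[
x\arc{\ell}z\arc{\ell}w\arc{\ell}x ,
\]
and every other margin over $x$, $z$ or $w$ is less than $\ell$. Moreover, $d_{m_1}(y)\le\delta$ and $m_1(y,z)=\nu$.

\medskip
\noindent\emph{Step 2: making $z$ the winner.} Fix $\theta>0$ such that $\ell>\delta+\theta+\mu$ and $\nu-\theta>\mu$. The alternative $y$ loses in $m_1-\theta e_y$, since otherwise it would be the only winner in $m_1$, by Lemma \ref{basic}(ii).

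Obtain $m_2$ from $m_1-\theta e_y$ by lowering the margin of $x$ over $z$ by $2\eta$ and the margin of $z$ over $w$ by $\eta$. For $\eta>0$ small enough, $y$ still loses and
\[
d_{m_2}(z)=\ell-2\eta,\qquad d_{m_2}(w)=\ell-\eta,\qquad d_{m_2}(x)=\ell,\qquad d_{m_2}(z)>d_{m_2}(y)+\mu .
\]
Then $z$ outvotes $w$, $w$ outvotes $x$, and $x$ outvotes every element of $R$. By Lemma \ref{outvote}, $C(m_2)=\{z\}$.

\medskip
\noindent\emph{Step 3: lowering the level.} Fix $t$ with $\mu<t<\nu-\theta$. Add to $m_2$ a twin $y'$ of $y$, and then add $tB_{zy}$, obtaining $m_3$. By Lemma \ref{basic}(i), $z\in C(m_3)$. Since $t<m_2(y,z)\le d_{m_2}(z)$, we have $d_{m_3}(z)=d_{m_2}(z)-t$.

In $m_3$, the alternative $y$ beats $z$ and $y'$. It is not a Condorcet winner, because $z$ wins. Hence $d_{m_3}(y)$ is attained at an alternative outside $\{y,y',z\}$, whose margin over $y$ has decreased by $t$. Thus $d_{m_3}(y)\le d_{m_2}(y)-t$, and
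\[
d_{m_3}(z)>d_{m_3}(y)+\mu,\qquad m_3(y,y')=t>\mu,\qquad m_3(z,y')=t-(\nu-\theta)<0 .
\]
So $(m_3,z,y,y')$ is a $\mu$-violation of level $\ell-2\eta-t<\ell-\mu$. As levels are positive, the construction cannot be repeated indefinitely, and that is the desired contradiction.
\vspace{7mm}

\noindent {\Large{\bf References}}
\vspace{2mm}

\noindent Arrow, K.J., Hurwicz, L., 1972. An optimality criterion for decision-making under ignorance. In: Carter, C.F., Ford, J.L. (Eds.), {\it Uncertainty and Expectations in Economics}. Blackwell, Oxford, 1-11.
\vspace{2mm}

\noindent Brandt, F., Dong, C., Peters, D., 2025. Condorcet-consistent choice among three candidates. Games and Economic Behavior 153, 113-130.
\vspace{2mm}

\noindent Bubboloni, D., Gori, M., 2016. On the reversal bias of the Minimax social choice correspondence. Mathematical Social Sciences 81, 53-61. arXiv:1508.05948.
\vspace{2mm}

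\noindent Congar, R., Merlin, V., 2012. A characterization of the maximin rule in the context of voting. Theory and Decision 72, 131-147.
\vspace{2mm}

\noindent Ding, Y., Holliday, W.H., Pacuit, E., 2025. Characterizations of voting rules based on majority margins. arXiv:2501.08595.
\vspace{2mm}

\noindent Goto, L., 2026. Characterizing the Plurality rule via clone invariance. arXiv:2608.18798.
\vspace{2mm}

\noindent Holliday, W.H., 2024. An impossibility theorem concerning positive involvement in voting. Economics Letters 236, 111589.
\vspace{2mm}

\noindent Holliday, W.H., 2026. The incompatibility of the Condorcet winner and loser criteria with positive involvement and resolvability. Economics Letters 262, 112868.
\vspace{2mm}

\noindent Holliday, W.H., Pacuit, E., 2025. An extension of May's Theorem to three alternatives: axiomatizing Minimax voting. Social Choice and Welfare, doi:10.1007/s00355-025-01598-7.
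\vspace{2mm}

\noindent Kasper, L., Peters, H., Vermeulen, D., 2019. Condorcet Consistency and the strong no show paradoxes. Mathematical Social Sciences 99, 36-42.
\vspace{2mm}

\noindent McGarvey, D.C., 1953. A theorem on the construction of voting paradoxes. Econometrica 21, 608-610.
\vspace{2mm}

\noindent Milnor, J., 1954. Games against nature. In: Thrall, R.M., Coombs, C.H., Davis, R.L. (Eds.), {\it Decision Processes}. Wiley, New York, 49-59.
\vspace{2mm}

\noindent Moulin, H., 1988. Condorcet's principle implies the no show paradox. Journal of Economic Theory 45, 53-64.
\vspace{2mm}

\noindent P\'erez, J., 1995. Incidence of no-show paradoxes in Condorcet choice functions. Investigaciones Econ\'omicas 19, 139-154.
\vspace{2mm}

\noindent P\'erez, J., 2001. The strong no show paradoxes are a common flaw in Condorcet voting correspondences. Social Choice and Welfare 18, 601-616.
\vspace{2mm}

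\noindent Saari, D.G., 1994. {\it Geometry of Voting}. Springer, Berlin.
\vspace{2mm}

\noindent Saari, D.G., 1995. {\it Basic Geometry of Voting}. Springer, Berlin.
\vspace{2mm}

\noindent Saari, D.G., Barney, S., 2003. Consequences of reversing preferences. The Mathematical Intelligencer 25, 17-31.
\vspace{2mm}

\noindent Smith, J.H., 1973. Aggregation of preferences with variable electorate. Econometrica 41, 1027-1041.
\vspace{2mm}

\noindent Tideman, T.N., 1987. Independence of clones as a criterion for voting rules. Social Choice and Welfare 4, 185-206.
\vspace{2mm}

\noindent Young, H.P., 1975. Social choice scoring functions. SIAM Journal on Applied Mathematics 28, 824-838.

\end{document}
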